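# CONDITIONAL TAIL SAMPLING RESTORES EXPONENTIAL RATES IN ORDINAL OPTIMIZATION WITH 1+ε MOMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the best system has a regularly varying right tail, no consistent procedure based on ordinary replications has a probability of false selection that decays exponentially in a fixed budget. We show that this obstacle disappears when outputs can be drawn, at unit cost, conditionally on lying beyond a chosen level. This is the idealized form of splitting. One algorithm, given no distributional information, then satisfies a Hoeffding-type bound for all continuous distributions with a moment of order greater than one. The bound extends to implementable splitting schemes for nonnegative outputs under a survival condition.

For conditional sampling, we show that neither the moment condition nor adaptivity can be dropped, and we find the best exponent of consistent procedures at each such instance. For nonnegative outputs with decreasing failure rate, it is given by the proportional hazards transform. For two systems with nearly equal means, a procedure with no information comes arbitrarily close to it.

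## 1 INTRODUCTION

Consider $k$ systems with unknown output distributions $F_1,\dots,F_k$ and means $\mu_1<\mu_2\le\dots\le\mu_k$, and put $\Delta=\mu_2-\mu_1$. A procedure spends at most $n$ units of simulation effort and then names a system. Let $FS_n$ be the event that it does not name system 1, and let

$$r_n=-\frac1n\log\mathbb P\{FS_n\}.$$

The case for ordinal optimization is that $r_n$ stays bounded away from zero when the tails are light. Broadie, Han and Zeevi (2007) showed that this fails for sample averages with regularly varying tails. They asked what performance is achievable there, and by which policies.

For ordinary replications the answer is negative. Unless something like a moment bound is supplied in advance, an exponential rate is impossible (Kagrecha, Nair and Jagannathan 2022). But a simulator can often do more than produce independent replications. Its state can be saved and restarted, and its inputs can be resampled given that the output is large. This paper asks what is achievable with these operations.

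We mainly work with exact sampling of continuous outputs conditional on half-lines, at unit cost. There are four results.

1. If $E|X|^p\le B$ for every system, with $p>1$, one algorithm achieves $\mathbb P\{FS_n\}\le kCe^{-cn\Delta^2/k}$ for $\Delta\le1$. The constants depend only on $p$ and $B$, and the algorithm knows none of $p$, $B$, $\Delta$. The bound also holds for cloning and Markov chain splitting of nonnegative outputs, under condition (1) below.
2. A consistent procedure has $r_n\to0$ if the best system's right tail is the one tail with no moment of order above one. The same is true if that tail is regularly varying and the queries are fixed in advance.
3. At each instance with moments of order above one, the best exponent of consistent procedures has a variational formula. The formula is explicit for nonnegative outputs with decreasing failure rate.
4. For two such systems, shifted so that $\Delta\to0$, the best exponent has the Gaussian form $\Delta^2/\{2(\sigma_1^*+\sigma_2^*)^2\}$. Here $\sigma^*$ is finite even when the variance is not. Any fraction below one of this exponent is attained with no information.

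## 2 REVIEW OF EARLIER RESULTS

### 2.1 ORDINARY REPLICATIONS

With light tails and allocation fractions $\alpha_i$, sample averages have exponent $\min_{i\ge2}\inf_x\{\alpha_1I_1(x)+\alpha_iI_i(x)\}$, where $I_i$ is Cramér's rate function (Glynn and Juneja 2004). For two normal systems the best allocation gives $\Delta^2/\{2(\sigma_1+\sigma_2)^2\}$.

When both tails of $F_i$ are regularly varying with index $-\nu_i$, every positive static allocation gives $\mathbb P\{FS_n\}=n^{1-\min_i\nu_i+o(1)}$ (Broadie et al. 2007). Blanchet, Liu and Zwart (2008) sharpened these asymptotics.

A known moment bound restores exponential decay (Bubeck, Cesa-Bianchi and Lugosi 2013; Glynn and Juneja 2018). Agrawal, Juneja and Glynn (2020) and van Parys and Zwart (2026) obtain optimal constants for given moment classes. Two obstacles remain.

- If a procedure for two systems is consistent whenever a moment of order above one exists, then $r_n\to0$ whenever $\bar F_1=1-F_1$ is regularly varying with index below $-1$ (Kagrecha et al. 2022, Theorem 2).
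- Even with a known moment of order $p<2$, the worst-case error in estimating a mean is of order $n^{-(p-1)/p}$ (Devroye et al. 2016, Theorem 3.1).

Theorem 1 overcomes both by using richer access to the simulator.

### 2.2 SPLITTING AND CONDITIONAL SAMPLING

Splitting estimates a small probability by restarting runs that have reached intermediate levels. We use its fixed-effort form (Garvels and Kroese 1998), its Markov chain form (Au and Beck 2001), and the associated martingale (Del Moral 2004).

Exact conditional sampling is the usual idealization of splitting. It underlies nested sampling (Skilling 2006) and the Poisson analysis of Guyader, Hengartner and Matzner-Løber (2011). It is also studied in distribution testing (Canonne, Ron and Servedio 2015).

The closest work is Walter (2017), who showed in this model that a moment of order $1+\varepsilon$ suffices for a mean estimator of finite variance. Bréhier (2015) proved a large deviations principle for estimating one fixed tail probability. Higson et al. (2019) vary the effort across levels to reduce variance. These works do not give exponential error bounds for a heavy-tailed mean, to which infinitely many levels contribute.

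## 3 SELECTING THE BEST SYSTEM WITH ACCESS TO THE TAILS

Put $x_0=0$, $x_j=2^j$ and $w_j=x_j-x_{j-1}$ for $j\ge1$. The $j$th *layer* of an output $X$ has score and mean

$$y_j(X)=\frac{(\min(X,x_j)-x_{j-1})^+}{w_j}\in[0,1],\qquad m_j=w_jE\,y_j(X).$$

Thus $EX^+=\sum_jm_j$. We consider two kinds of access.

**Definition 1.** *Under **conditional sampling**, a query names a system and an open half-line $A$, the whole line being allowed. It costs one unit and returns a fresh draw from $F^A=F(\cdot\mid A)$. If $F(A)=0$, then $F^A$ is the point mass at the endpoint of $A$.*

**Definition 2.** *A **splitting scheme** for $X\ge0$ is a Markov chain $S_0,S_1,\dots$ that starts at a fixed state and may be killed. Step $j$ produces $S_j$ and a score $Y_j\in[0,1]$, with $Y_j=0$ if the chain was killed earlier, and $EY_j=m_j/w_j$. One step from any stored state costs one unit. The **survival condition** is that, for all $l,z\ge0$ and all live states $s$,*

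$$\mathbb P\{S_{l+z}\text{ is alive}\mid S_l=s\}\le B\,2^{-pz}.\tag{1}$$

A *probe* of layer $j$ with budget $b$ estimates $m_j$ as follows. It returns zero if $b$ is too small to carry it out.

*With conditional sampling.* A climb starts with an ordinary draw and repeatedly samples above its current value until it exceeds $x_{j-1}$. Spend $b'=\lfloor b/2\rfloor$ queries on successive climbs. If $R$ climbs are completed, put $\hat\pi=\exp(1-b'/R)$, with $\hat\pi=0$ if $R=0$. Let $\bar y$ be the average of $y_j$ over $b'$ queries to $(x_{j-1},\infty)$. Return $w_j\hat\pi\bar y$.

*With a splitting scheme.* Run $j$ rounds of $N=\lfloor b/j\rfloor$ steps. Each step starts from a state drawn uniformly from the survivors of the previous round, or from $S_0$ in round 1. Let $\rho_l$ be the surviving fraction in round $l$, and $\bar Y$ the average score in round $j$. Both are zero after extinction. Return $w_j\rho_1\cdots\rho_{j-1}\bar Y$.

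**The Scan-and-Verify (SV) Algorithm**

**Step 0.** Set $J=\lfloor n^{1/4}/2\rfloor$, $b_j=\lfloor n/(4j^2)\rfloor$ and $\tau_j=j^{-5}$.

**Step 1.** Probe each layer $j\le J$ with budget $b_j$, obtaining $\hat m_j$. Call $j$ an *alarm* if $\hat m_j>3\tau_j$. List the alarms as $j_1<j_2<\cdots$.

**Step 2.** For $r=1,2,\dots$, probe layer $j_r$ afresh with budget $b_r$. Accept $j_r$ if the result exceeds $\tau_{j_r}$. Stop at the first alarm that is not accepted.

**Step 3.** Return the sum over $j\le J$ of $\hat m_j$ for accepted layers and $\min(\hat m_j,4\tau_j)$ for the others.

The cost is at most $2\sum_jb_j\le n$. For real-valued output, apply the algorithm to $X$ and to $-X$ with half the budget each, and subtract.

A deep layer receives a small share in Step 1, so false alarms cannot be ruled out at a fixed exponential rate. Step 2 therefore allocates by an alarm's *rank*, not its depth. With exponentially high probability the first deep false alarm has bounded rank. It then receives a fixed share of the budget, and refuting it dismisses all later alarms.

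### 3.1 MAIN THEORETICAL RESULT

**Theorem 1.** *Let $p>1$ and $B<\infty$. Suppose that a system has either*

*(a) a continuous distribution with $E|X|^p\le B$, accessed by conditional sampling; or*

*(b) a nonnegative output, accessed by a splitting scheme satisfying (1).*

*There are $C,c>0$, depending only on $p$ and $B$, such that the SV estimate satisfies*

$$\mathbb P\{|\hat\mu-\mu|>\delta\}\le Ce^{-cn\delta^2}\qquad(n\ge1,\ 0<\delta\le1).\tag{2}$$

*If all $k$ systems are of this kind, equal allocation and selection of the smallest estimate give*

$$\mathbb P\{FS_n\}\le kC\exp\{-c\lfloor n/k\rfloor\min(\Delta,1)^2/9\}.$$

*For any splitting scheme with $\mu<\infty$, even without (1), $\hat\mu\to\mu$ in probability.*

The proof is in Appendix A.1. Part (a) covers every $t$-distribution with more than one degree of freedom. Part (b) needs no exact conditional sampler, as two examples show.

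**Example: Cloning.** Suppose a run accumulates a nonnegative cost. Let $S_j$ be the simulator's state when the cost first exceeds $x_j$, and let $Y_j=y_j(X)$.

Take $X=\sum_{t\ge1}A_1\cdots A_t$, with i.i.d. $A_t\in[0,a]$, $\mathbb P\{A_t=0\}>0$, and $EA_t^\nu=1$ for some $\nu>1$. In the nonlattice case $X$ has a power tail of index $\nu$ (Goldie 1991). Given $S_l$ with $l\ge1$, we have $X\le x_l(1+a+aX')$ for an independent copy $X'$. Markov's inequality gives (1) for every $p\in(1,\nu)$.

**Example: Markov chain splitting.** Let $X=g(U)$. Step 1 draws $U$. Step $j\ge2$ applies a kernel that preserves the law of $U$ given $g(U)>x_{j-1}$. The new input $U'$ scores $y_j(g(U'))$ and survives if $g(U')>x_j$.

Suppose the tail of $X$ is regularly varying with index $-\nu$, and each kernel is within total variation $\beta$ of its invariant law from every start. Then (1) holds for some $p>1$ whenever $2^{-\nu}+\beta<1/2$.

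### 3.2 NECESSITY OF THE ASSUMPTIONS

The remaining results concern conditional sampling. Let $\mathcal M$ be the class of continuous distributions with an absolute moment of some order above one. A procedure is *consistent* if, at every instance in $\mathcal M^k$, it selects a system of minimal mean with probability tending to one.

**Theorem 2.** *A consistent procedure has $r_n\to0$ in each of the following cases.*

*(a) $F_2,\dots,F_k\in\mathcal M$, and $F_1$ is continuous with finite mean. The negative part of $F_1$ has a moment of order above one, and its positive part has none.*

*(b) All $F_i\in\mathcal M$, the tail $\bar F_1$ is regularly varying, and the procedure fixes all its queries before seeing any answer.*

The proof is in Appendix A.2.

### 3.3 THE OPTIMAL EXPONENT

Write KL for Kullback–Leibler divergence, and define

$$D(Q\|F)=\sup_A\mathrm{KL}(Q^A\|F^A),\qquad \Gamma=\inf_Q\max_{i\le k}D(Q_i\|F_i).$$

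The supremum is over queries. The infimum is over instances $Q\in\mathcal M^k$ in which system 1 does not have minimal mean.

A distribution has *decreasing failure rate* if $q(t)=F^{-1}(1-e^{-t})$ is convex. Pareto laws and Weibull laws of shape at most one are examples. Let

$$\varphi(\theta)=\theta^{-1}-1+\log\theta,$$

and let $\theta_-(r)\le1\le\theta_+(r)$ be the solutions of $\varphi(\theta)=r$.

**Theorem 3.** *Let all $F_i\in\mathcal M$. Every consistent procedure has $\limsup r_n\le\Gamma$. For each $r<\Gamma$, some consistent procedure, which may depend on the instance, has $\liminf r_n\ge r$. If the outputs are nonnegative with decreasing failure rate, then*

$$\Gamma=\sup\Big\{r\ge0:\ \int_0^\infty\bar F_1(x)^{\theta_-(r)}dx\le\min_{i\ge2}\int_0^\infty\bar F_i(x)^{\theta_+(r)}dx\Big\}.\tag{3}$$

The proof is in Appendix A.3. In (3), the proportional hazards transform $\bar F\mapsto\bar F^\theta$ of Wang (1995) plays the role that exponential tilting has for light tails.

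For close systems, the dependence of the procedure on the instance can be removed. Define

$$\sigma^*(F)=\sup_h\mathrm{Cov}(X,h(X)),$$

over bounded $h$ with $\mathrm{Var}(h(X)\mid X\in A)\le1$ for every query $A$ of positive probability. Taking $A=\mathbb R$ shows that $\sigma^*$ is at most the standard deviation.

**Theorem 4.** *Let $k=2$. Take two distributions in $\mathcal M$ with equal means, and shift the second upward by $\Delta$. Their constants $\sigma_1^*,\sigma_2^*$ are finite and positive, and*

$$\Gamma\sim\frac{\Delta^2}{2(\sigma_1^*+\sigma_2^*)^2}\qquad\text{as }\Delta\to0.$$

*For each $\zeta>0$ there is one consistent procedure, using no distributional information, such that for every such pair $\liminf_nr_n\ge(1-\zeta)\Gamma$ for all sufficiently small $\Delta$.*

The proof is in Appendix A.4. For nonnegative outputs in $\mathcal M$ with decreasing failure rate, expand (3) using $\theta_\pm(r)=1\pm\sqrt{2r}+O(r)$. Comparison with Theorem 4 gives

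$$\sigma^*=\int_0^\infty\bar F(x)\log\frac1{\bar F(x)}\,dx,$$

which is the cumulative residual entropy of Rao et al. (2004).

## 4 NUMERICAL ILLUSTRATION

Let $\bar F_i(x)=x^{-\nu_i}$ for $x\ge1$, with $\nu_1>\nu_2>1$. The condition in (3) becomes $\theta_+/\theta_-\le\kappa$, where $\kappa=\nu_1/\nu_2$. Hence

$$\Gamma=a-1-\log a,\qquad a=\frac{\log\kappa}{\kappa-1},\qquad \sigma_i^*=\frac{\nu_i}{(\nu_i-1)^2}.$$

Table 1 evaluates these formulas. No simulation experiments were run.

Table 1: Two Pareto systems.

| $(\nu_1,\nu_2)$ | Order of $\mathbb P\{FS_n\}$ for sample averages | $\Gamma$ | $\sigma_1$ | $\sigma_1^*$ |
|---|---|---|---|---|
| (1.5, 1.2) | $n^{-1/2}$ | 0.0062 | $\infty$ | 6 |
| (3, 2) | $n^{-2}$ | 0.0205 | 0.866 | 0.750 |
| (4, 2) | $n^{-3}$ | 0.0597 | 0.471 | 0.444 |

## 5 CONCLUSIONS

Whether heavy tails slow ordinal optimization depends on how the simulator is accessed. With adaptive conditional sampling of continuous outputs, a moment of order above one takes the place of a finite moment generating function. Neither its order nor its value needs to be known.

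The budget here counts queries or splitting steps, not CPU time. The constants in Theorem 1 have not been optimized. The sharp exponents are proved only for exact conditional sampling, and their analogue for general splitting schemes remains open.

## A APPENDIX

We use the following standard facts.

- **Hoeffding–Azuma.** A sum of martingale differences with conditional ranges of lengths at most $d_i$ exceeds $x$ with probability at most $\exp(-2x^2/\sum d_i^2)$.
- **Bernstein.** A sum of independent centered terms bounded by $d$, with total variance $v$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2dx)\}$. A centered Poisson variable of variance $v$ obeys this bound with $d=1$.
- **Dvoretzky–Kiefer–Wolfowitz (DKW).** The empirical distribution function of $N$ draws is uniformly within $x$ of the truth, except with probability $2e^{-2Nx^2}$.
- **Donsker–Varadhan.** $\mathrm{KL}(Q\|F)=\sup_f\{E_Qf-\log E_Fe^f\}$. On the line, step functions with rational breakpoints and values suffice.

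For continuous $F$, put $\Lambda=-\log\bar F$. Then $S=\Lambda(X)$ is a unit exponential variable.

### A.1 Proof of Theorem 1

Constants may change from line to line and depend only on $p$ and $B$. Steps 1–3 show that, for some $\varepsilon>0$, a probe $\hat m$ of layer $j$ with budget $b\ge j^2$ satisfies

$$m_j\le C2^{-\varepsilon j},\qquad\mathbb P\{|\hat m-m_j|>t2^{-\varepsilon j}\}\le Ce^{-cbt^2}\quad(0<t\le1).\tag{4}$$

**Step 1: climbs.** Let $\pi=\bar F(x_{j-1})=e^{-\Lambda}$. We claim that, with absolute constants,

$$\mathbb P\{|\hat\pi-\pi|>t\pi^{1-\gamma}\}\le Ce^{-cb'\gamma^2t^2}\qquad(0<\gamma<1,\ 0<t\le1).\tag{5}$$

If $\pi=0$, then $\hat\pi=0$. Otherwise, the values of a climb form a unit Poisson process on the hazard scale. So $r$ climbs take $T_r=r+\mathrm{Poisson}(r\Lambda)$ queries. Put $\lambda=1+\Lambda$. For $0<v\le1$,

$$\mathbb P\{|T_r-r\lambda|\ge vr\lambda\}\le2e^{-v^2r\lambda/4}.$$

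Let $u=\gamma t/3$. We may assume $b'u^2\ge4$, since otherwise (5) is trivial.

Suppose $\hat\pi>\pi+t\pi^{1-\gamma}$. By concavity,

$$\lambda-b'/R>\log(1+te^{\gamma\Lambda})\ge t\log(1+e^{\gamma\Lambda})\ge u\lambda.$$

Thus $T_r\le b'\le(1-u)r\lambda$ for $r=\lceil b'/(\lambda(1-u))\rceil$. This has probability at most $2e^{-u^2b'/4}$.

Suppose $\hat\pi<\pi-t\pi^{1-\gamma}$. Then $te^{\gamma\Lambda}<1$ and $b'/R-\lambda>te^{\gamma\Lambda}\ge u\lambda$. In particular $\lambda<1/u\le ub'/4$. For $r=\lceil b'/(\lambda(1+u))\rceil$ we get $T_r>b'$, while $b'/2\le r\lambda\le(1-u/4)b'$. This has probability at most $2e^{-u^2b'/128}$, which proves (5).

**Step 2: the conditional probe.** We have $|\hat m-m_j|\le w_j(|\hat\pi-\pi|+\pi|\bar y-E\bar y|)$. By (5) and Hoeffding's inequality, with absolute constants,

$$\mathbb P\{|\hat m-m_j|>2^{j+1}t\pi^{1-\gamma}\}\le Ce^{-cb\gamma^2t^2}.\tag{6}$$

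Markov's inequality gives $\pi\le C2^{-pj}$. Choose $\gamma$ with $\varepsilon=p(1-\gamma)-1>0$ and rescale $t$. This gives (4) in case (a).

**Step 3: the splitting probe.** Condition (1) gives $m_j\le C2^{-(p-1)j}$. Put $Z_l=\rho_1\cdots\rho_l$, with $Z_0=1$. For $l<j$, put $h_l(s)=w_jE[Y_j\mid S_l=s]$, which is zero for a killed chain.

Let $V_0=m_j$ and $V_j=\hat m$. For $0<l<j$, let $V_l$ be $Z_{l-1}$ times the average of $h_l$ over the $N$ outcomes of round $l$. Given the earlier rounds, $V_l$ is an average of $N$ independent terms with mean $V_{l-1}$. So $(V_l)$ is a martingale and the probe is unbiased. By (1), these terms lie between zero and

$$CZ_{l-1}2^{j-p(j-l)}.\tag{7}$$

Write $p=1+3\varepsilon$ and $p'=1+2\varepsilon$. Choose $L$ with $B2^{-pL}\le2^{-p'L}/2$. Divide rounds $1,\dots,j-1$ into complete blocks of length $L$ and a remainder. Call a block *bad* if the product of its $\rho_l$ exceeds $2^{-p'L}$.

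Apply the same martingale construction within one block, using survival to the end of the block in place of $w_jY_j$. Its terms lie in $[0,1]$, and its initial value is at most $B2^{-pL}$. By Hoeffding–Azuma, each block is bad with conditional probability at most $e^{-cN}$, whatever the past.

A union bound over sets of blocks shows that more than $\varepsilon j/(p'L)$ are bad with probability at most $2^je^{-cNj}$. This is at most $Ce^{-cb}$, because $Nj\ge b/2$ and $j\le\sqrt b$.

Outside this event, $Z_{l-1}\le C2^{-p'l+\varepsilon j}$ for every $l\le j$, so (7) is at most $C2^{-\varepsilon j}$. Stop the martingale before any round in which this predictable bound fails. Hoeffding–Azuma gives

$$\mathbb P\{|\hat m-m_j|>t2^{-\varepsilon j/2}\}\le2\exp(-cNt^22^{\varepsilon j}/j)+Ce^{-cb}\le Ce^{-cbt^2}.$$

This is (4), with $\varepsilon/2$ in place of $\varepsilon$.

**Step 4: the accepted layers.** Every probe made by the algorithm has budget at least $J^2$, so (4) applies. Also $b_j\ge n/(8j^2)$ for $j\le J$. Choose $j_0=j_0(p,B)$ with $m_j\le\tau_j/2$ for all $j>j_0$. Enlarging $C$ in (2) lets us assume $J>j_0$.

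Since $\inf_j2^{\varepsilon j}\tau_j>0$, a probe of layer $j$ errs by more than $\tau_j/2$ with probability at most $Ce^{-cb}$, *uniformly in $j$*. Let $\mathcal E$ be the event that no such error occurs in the first $j_0$ scanning probes or the first $j_0+1$ verification probes. Each has budget at least $n/(8(j_0+1)^2)$ and uses fresh samples. Hence $\mathbb P(\mathcal E^c)\le Ce^{-cn}$.

On $\mathcal E$, an alarm $j\le j_0$ has $m_j>5\tau_j/2$ and is accepted. The first alarm above $j_0$, if any, has rank at most $j_0+1$ and is refused. So the accepted layers are exactly the alarms up to $j_0$, and

$$m_j\le4\tau_j\quad\text{for every layer that is not accepted.}\tag{8}$$

It follows that, on $\mathcal E$, the $j$th term of the estimate errs by at most

$$e_j=\min(|\hat m_j-m_j|,4\tau_j).$$

**Step 5: summation.** The event $e_j>\delta/(4j^2)$ is empty unless $\delta<16j^{-3}$. In that case apply (4) with $t=\kappa\delta j^2$, where

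$$\kappa=\min\{1/16,\ \inf_j2^{\varepsilon j}/(4j^4)\}.$$

Then $t\le1$ and $t2^{-\varepsilon j}\le\delta/(4j^2)$, so

$$\mathbb P\{e_j>\delta/(4j^2)\}\le Ce^{-cn\delta^2j^2}.$$

The thresholds sum to less than $\delta/2$. The omitted layers contribute $\sum_{j>J}m_j\le Cn^{-1/2}$. If $n\delta^2$ exceeds a large constant, this is at most $\delta/2$, and a union bound gives (2). Otherwise (2) is trivial.

For real-valued output, combine the bounds for $X^+$ and $X^-$. The selection bound follows by taking $\delta=\min(\Delta,1)/3$.

**Step 6: consistency without (1).** For fixed $j$, the martingale of Step 3 has bounded terms, so the probe is consistent. Fix $j^*$. With probability tending to one, all alarms up to $j^*$ are accepted, so the first $j^*$ terms converge to $m_1,\dots,m_{j^*}$. By unbiasedness, the remaining nonnegative terms have total expectation at most $\sum_{j>j^*}m_j$. Let $j^*\to\infty$. □

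### A.2 Proof of Theorem 2

**Step 1: change of measure.** We use the argument of Kaufmann, Cappé and Garivier (2016). Let $Q\in\mathcal M^k$ be an instance in which system 1 is not optimal. Under $Q$, a consistent procedure rejects system 1 with probability $1-o(1)$. Data processing gives

$$(1-o(1))\,nr_n-\log2\le\mathrm{KL}(\mathbb P_Q\|\mathbb P_F).\tag{9}$$

By the chain rule, the right side is the expected sum under $Q$ of the divergences of the queries made. Therefore

$$\limsup r_n\le\max_iD(Q_i\|F_i).\tag{10}$$

**Step 2: changing the hazard.** For a positive step function $\theta(\cdot)$, let $Q$ have density $e^{\ell(S)}$ with respect to $F$, where

$$\ell(s)=\log\theta(s)+\int_0^s(1-\theta(u))\,du.$$

Under $Q$, the variable $S$ has hazard rate $\theta$. Queries correspond to sets $\{S>t\}$ and $\{S<t\}$. By Fubini's theorem and the chain rule respectively,

$$\mathrm{KL}(Q^{S>t}\|F^{S>t})=E_Q[\varphi(\theta(S))\mid S>t],\qquad\mathrm{KL}(Q^A\|F^A)\le\frac{\mathrm{KL}(Q\|F)}{Q(A)}.\tag{11}$$

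In the next two steps only system 1 is changed.

**Step 3: case (a).** Fix $0<\varepsilon\le1/2$. Take $\theta=1-\varepsilon$ on $[0,T]$ and $\theta=1+\varepsilon$ afterwards. Then $\bar Q(x)=O(\bar F_1(x)^{1+\varepsilon})=O(x^{-1-\varepsilon})$, so $Q\in\mathcal M$.

The integral $\int_0^\infty\bar F_1^{1-\varepsilon}$ diverges. Otherwise $\bar F_1(x)=O(x^{-1/(1-\varepsilon)})$, which would give a moment of order above one. Hence the mean of $Q$ exceeds $\mu_2$ for large $T$.

We have $|\ell(s)-\ell(s')|\le3\varepsilon(1+|s-s'|)$. Given a query, the mean distance of $S$ from the left end of the corresponding interval is at most 2 under $Q$ and at most 1 under $F_1$. Bounding KL by its symmetrization gives

$$\mathrm{KL}(Q^A\|F_1^A)\le E_{Q^A}\ell(S)-E_{F_1^A}\ell(S)\le12\varepsilon.$$

Apply (10) and let $\varepsilon\to0$.

**Step 4: case (b).** Let $\bar F_1$ have index $-\nu$, and fix $0<\theta_0<1/\nu$. Let $Q^{(r)}$ have hazard $\theta_0$ on a window $[T_r,T_r']$ and hazard 1 elsewhere. Take $T_1\ge1$ and $T_{r+1}\ge T_r'+1$. Since $\int_0^\infty\bar F_1^{\theta_0}=\infty$, each window can be made long enough that $Q^{(r)}$ has mean above $\mu_2$. The densities are bounded, so $Q^{(r)}\in\mathcal M$.

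By (11), the query $\{S>t\}$ has divergence at most $\varphi(\theta_0)\min(1,e^{t-T_r})\mathbf 1\{t<T_r'\}$. The query $\{S<t\}$ has divergence zero if $t\le T_r$, and at most $\varphi(\theta_0)/(e^{T_r}-1)$ otherwise. For any one query, the sum over $r$ is thus at most $3\varphi(\theta_0)$.

The queries have the same law under all instances. So for each $n$, one of the first $N$ alternatives has total divergence at most $3n\varphi(\theta_0)/N$. By (9), $\limsup r_n\le3\varphi(\theta_0)/N$. Let $N\to\infty$. □

### A.3 Proof of Theorem 3

**Step 1: the variational formula.** The upper bound is (10). For attainment, we follow Chernoff's (1959) principle of first finding a discriminating experiment. Fix $r<r'<\Gamma$.

Enumerate the triples $(i,A,f)$ in which $A$ has a rational endpoint or is the whole line, and $f$ is a rational step function shifted so that $E_{F_i^A}e^f=1$.

Every alternative $Q$ has a query with divergence above $r'$, and its endpoint can be taken rational. If both laws charge the query, this follows from continuity of the Donsker–Varadhan expression in the endpoint. If only one does, shrink the half-line slightly. Hence some triple has $E_{Q_i^A}f>r'$.

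The procedure first runs SV selection with budget $\lfloor\sqrt n\rfloor$. It then makes $\lfloor\sqrt n\rfloor$ queries for each of the first $\lfloor n^{1/4}\rfloor$ triples. It spends the remaining $n-o(n)$ queries on the first triple whose average of $f$ exceeds $r'$. If there is such a triple and its new average is at least $r$, it returns the SV choice. Otherwise it returns system 1.

Under $F$, Markov's inequality bounds the error by $e^{-(n-o(n))r}$. Under an alternative, with probability tending to one, the chosen triple belongs to a fixed finite set and has mean at least $r'$. The SV choice is then returned with probability tending to one. At all other instances system 1 is a correct answer. So the procedure is consistent.

**Step 2: the lower bound in (3).** Let $q$ be convex and $D(Q\|F)\le r$. Then $Q\ll F$, and $Q\{S>t\}>0$ for all $t$. Put $e(t)=E_Q[S-t\mid S>t]$. The Donsker–Varadhan inequality with linear functions of $S$ gives $\varphi(1/e(t))\le r$. That is,

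$$\theta_-\le1/e(t)\le\theta_+.$$

We now use a classical comparison from reliability theory. The function $G(t)=E_Q(S-t)^+$ satisfies $G'=-G/e$ and $G(0)=e(0)$. Therefore

$$e^{-\theta_+t}/\theta_+\le G(t)\le e^{-\theta_-t}/\theta_-.$$

The outer terms are the corresponding functions for exponential variables of rates $\theta_+$ and $\theta_-$. An increasing convex $q$ is a constant plus a positive mixture of the functions $(s-t)^+$. Since $X=q(S)$,

$$\int_0^\infty\bar F^{\theta_+}\le E_QX\le\int_0^\infty\bar F^{\theta_-}.$$

If $r$ satisfies the inequality in (3), system 1 is therefore optimal whenever $\max_iD(Q_i\|F_i)\le r$. Thus $\Gamma\ge r$.

**Step 3: the upper bound in (3).** Suppose the inequality fails at $r$ for system $i$. Give system $i$ constant hazard $\theta_+$. Give system 1 hazard $\theta_-$ on $[0,T]$ and hazard 1 afterwards. Both laws belong to $\mathcal M$, and for large $T$ system 1 has the larger mean. By (11), upper half-lines have divergence at most $r$.

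For lower half-lines, let $v(u)$ be the variance of an exponential variable of rate $u$ conditioned on $[0,t]$:

$$v(u)=u^{-2}-\frac{t^2e^{ut}}{(e^{ut}-1)^2}\le u^{-2}.$$

The divergence between rates $\theta$ and 1 is $\int_\theta^1(1-u)v(u)\,du\le\varphi(\theta)$. This covers all remaining queries except $\{S<t\}$ with $t>T$ for system 1. For those, (11) gives the bound $r/(1-e^{-\theta_-T})$. Letting $T\to\infty$ yields $\Gamma\le r$. □

### A.4 Proof of Theorem 4

**Step 1: the upper bound.** Taking $h$ to be the sign of $X$ minus its median shows that $4\sigma^*$ is at least the interquartile range. Thus $\sigma^*>0$.

Choose admissible $h_1,h_2$ with positive covariances $v_1,v_2$. Tilt the first law by $e^{\varepsilon h_1}$ and the second, before shifting, by $e^{-\varepsilon h_2}$. The means move by $\varepsilon v_1+O(\varepsilon^2)$ and $-\varepsilon v_2+O(\varepsilon^2)$. Their order is reversed for some $\varepsilon\sim\Delta/(v_1+v_2)$.

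Write $\mathrm{Var}_u$ for variance under the tilt of size $u$. Since $h_i$ is bounded, every query has divergence

$$\int_0^\varepsilon u\,\mathrm{Var}_u(h_i\mid A)\,du\le e^{O(\varepsilon)}\varepsilon^2/2.$$

Hence $\limsup_{\Delta\to0}\Gamma/\Delta^2\le1/\{2(\sigma_1^*+\sigma_2^*)^2\}$. Theorem 1 and (10) give $\Gamma\ge c\Delta^2$, so both $\sigma_i^*$ are finite.

It remains to construct the procedure, since (10) then gives the matching lower bound on $\Gamma$. Fix a small $\eta$ with $1/\eta$ an integer. Below, $n\to\infty$ first, $o(1)$ refers to $\Delta\to0$, and $O(\eta)$ has an absolute constant. Rounding sample sizes does not affect the exponents. Steps 2–5 are carried out for each system, and we drop its index.

**Step 2: the first stage.** Run SV on $X$ and on $-X$ with budget $\eta n$ each. Let $\hat J$ be the largest layer accepted in either run, or zero if there is none. Draw a pilot of $\eta n$ ordinary replications, and let $\hat d$ be the distance between its $1/3$ and $2/3$ quantiles. With the absolute constant $c_0$ of Step 3, put

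$$J_1=\max\{\hat J+1,\lceil4/(\hat d\sqrt{c_0\eta^3})\rceil\},\qquad M=2^{J_1},\qquad L=\lceil\max\{2/\eta,\ 8M^2/(\eta\hat d)^2\}\rceil.$$

Cut the line at pilot quantiles into two end cells of nominal mass $1/L$ and interior cells of nominal mass $\eta/L$. Write $P^\circ$ and $E^\circ$ for the nominal law of the cells. If the budget is too small for the remaining steps, select arbitrarily.

Let $\mathcal G$ be the event that $\mathcal E$ from A.1 holds for all four SV runs and both pilots are uniformly accurate to $\Delta^{2/3}$. The moment bounds are uniform over $\Delta\le1$. By DKW,

$$\mathbb P(\mathcal G^c)\le Ce^{-c\eta n}+4e^{-2\eta n\Delta^{4/3}}.$$

Both exponents are of larger order than $\Delta^2$.

On $\mathcal G$, for small $\Delta$, we have

$$0<F^{-1}(7/12)-F^{-1}(5/12)\le\hat d\le4\sigma^*.$$

So $J_1$, $M$ and $L$ are bounded independently of $n$ and $\Delta$. The true cell probabilities differ from the nominal ones by $O(\Delta^{2/3})$.

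**Step 3: the tails.** Estimate $E(X-M)^+$ by the sum of the SV terms with $j>J_1$. Treat the left tail in the same way.

Suppose $j\ge2$ and $m_{j-1}\le4\tau_{j-1}$. Then $\bar F(x_{j-1})\le m_{j-1}/w_{j-1}\le C2^{-j}\tau_j$. Hence

$$2^{j+1}\bar F(x_{j-1})^{1-1/j}\le C'\tau_j$$

for an absolute $C'\ge4$. Apply (6) with $\gamma=1/j$, recalling that $e_j\le4\tau_j$. For all $x>0$, with absolute constants,

$$\mathbb P\{e_j>x\}\le C\exp\{-cb_jx^2/(j\tau_j)^2\}.$$

At $x=\eta\Delta/(4j^2)$, this is at most $C\exp(-c_0\eta^3n\Delta^2j^2)$, which defines $c_0$.

On $\mathcal G$, by (8), every $j>J_1$ satisfies the deterministic conditions

$$m_{j-1}\le4\tau_{j-1},\qquad c_0\eta^3j^2\ge(\sigma^*)^{-2}.$$

Take a union bound over the probed layers that satisfy them. The unprobed layers contribute a vanishing amount as $n\to\infty$. So, on $\mathcal G$, each tail estimate errs by at most $\eta\Delta$, outside an event of probability $Cn\exp\{-n\Delta^2/(\sigma^*)^2\}$.

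**Step 4: a design for the body.** Let $X_M$ be $X$ clipped to $[-M,M]$. Let $g$ be the nondecreasing cell function equal to the clipped left endpoint of each cell. The oscillations of $X_M$ over the cells sum to $2M$. On $\mathcal G$, therefore,

$$E(X_M-g)^2\le(2/L)(2M)^2\le16\eta^2(\sigma^*)^2.\tag{12}$$

Let $\mathcal A$ consist of the whole line and the half-lines ending at cut points. Define

$$s=\max\{\mathrm{Cov}^\circ(g,h):\ h\text{ a cell function},\ \mathrm{Var}^\circ(h\mid A)\le1\text{ for all }A\in\mathcal A\}.$$

We use a duality of the kind introduced by Elfving (1952). In the inner product $E^\circ$, the seminorm $\mathrm{Var}^\circ(h\mid A)^{1/2}$ is the support function of the compact convex set

$$K_A=\{f\mathbf 1_A/P^\circ(A):\ E^\circ[f\mid A]=0,\ E^\circ[f^2\mid A]\le1\}.$$

The maximum of these seminorms is the support function of the convex hull of the $K_A$. By separation, $g-E^\circ g$ lies in $s$ times that hull. So there are cell functions $f_A$ with

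$$g-E^\circ g=\sum_{A\in\mathcal A}\frac{f_A\mathbf 1_A}{P^\circ(A)},\qquad E^\circ[f_A\mid A]=0,\qquad\sum_As_A\le s,\tag{13}$$

where $s_A^2=E^\circ[f_A^2\mid A]$. Since $s\le M$, the functions $f_A\mathbf 1_A$ are uniformly bounded on $\mathcal G$.

**Step 5: comparison of $s$ with $\sigma^*$.** The maximizer $h$ can be taken nondecreasing. To see this, replace it by its isotonic regression $\bar h$ under $P^\circ$. This does not lower its covariance with the nondecreasing function $g$.

On each block of constancy, $\bar h$ is the average of $h$, and the average of $h$ over any right-hand part of the block is at most this value. On an upper half-line, $\bar h$ is therefore obtained from $h$ in two moves. First average $h$ over the pieces of the blocks. Then raise the lowest value, without passing any other. Neither move increases the conditional variance. Lower half-lines are symmetric.

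Center $h$, so that it is uniformly bounded on $\mathcal G$. Any half-line $A$ either lies in an end cell, where $h$ is constant, or is contained in some $A'\in\mathcal A$ with $F(A')/F(A)\le1+\eta+o(1)$. In the second case,

$$\mathrm{Var}(h\mid A)\le\frac{F(A')}{F(A)}\mathrm{Var}(h\mid A')\le1+\eta+o(1).$$

Both $h$ and $X-X_M$ are nondecreasing in $X$, so $\mathrm{Cov}(X_M,h)\le\mathrm{Cov}(X,h)$. Together with (12), this gives

$$s=\mathrm{Cov}(g,h)+o(1)\le(1+O(\eta))\sigma^*+o(1).\tag{14}$$

**Step 6: the second stage.** For each system, estimate $E(X_M-g)$ from $\eta n$ fresh ordinary replications, and spread a further $\eta n$ queries evenly over $\mathcal A$. Distribute the remaining $(1-10\eta)n$ queries over the half-lines of both systems in proportion to $s_A$.

Estimate $Eg$ by $E^\circ g+\sum_A\bar f_A$, where $\bar f_A$ averages $f_A$ over the answers to query $A$. The estimate of $\mu$ is this quantity, plus the estimate of $E(X_M-g)$, plus the right tail estimate, minus the left one. Select the system with the smaller estimate.

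Condition on a first stage in $\mathcal G$. Both $E[f_A\mathbf 1_A]$ and $1/F(A)-1/P^\circ(A)$ are $O(\Delta^{2/3})$. By (13), the estimate of $Eg$ has bias $O(\Delta^{4/3})=o(\Delta)$.

The centered second-stage error in the difference of the two estimates is a sum of independent terms of size $O(1/n)$. By (12)–(14), its variance is at most

$$(1+O(\eta)+o(1))\,(\sigma_1^*+\sigma_2^*)^2/n.$$

Outside the exceptional events of Steps 2 and 3, false selection requires this error to reach $(1-4\eta-o(1))\Delta$. Bernstein's inequality now gives

$$\liminf_{n\to\infty}r_n\ge(1-O(\eta)-o(1))\,\frac{\Delta^2}{2(\sigma_1^*+\sigma_2^*)^2}.$$

Choose $\eta$ small in terms of $\zeta$.

Finally, apply the same bounds to any instance in $\mathcal M^2$, with an arbitrarily small number in place of $\Delta$. They show that both estimates converge in probability, so the procedure is consistent. □

## B REFERENCES

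Agrawal, S., S. Juneja, and P. Glynn. 2020. Optimal δ-correct best-arm selection for heavy-tailed distributions. *Algorithmic Learning Theory*. arXiv:1908.09094.

Au, S.K., and J.L. Beck. 2001. Estimation of small failure probabilities in high dimensions by subset simulation. *Probabilistic Engineering Mechanics* 16: 263-277.

Blanchet, J., J. Liu, and B. Zwart. 2008. Large deviations perspective on ordinal optimization of heavy-tailed systems. *Proceedings of the 2008 Winter Simulation Conference*, 489-494.

Bréhier, C.-E. 2015. Large deviations principle for the adaptive multilevel splitting algorithm in an idealized setting. *ALEA* 12.

Broadie, M., M. Han, and A. Zeevi. 2007. Implications of heavy tails on simulation-based ordinal optimization. *Proceedings of the 2007 Winter Simulation Conference*.

Bubeck, S., N. Cesa-Bianchi, and G. Lugosi. 2013. Bandits with heavy tail. *IEEE Transactions on Information Theory* 59: 7711-7717.

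Canonne, C., D. Ron, and R. Servedio. 2015. Testing probability distributions using conditional samples. *SIAM Journal on Computing* 44: 540-616.

Chernoff, H. 1959. Sequential design of experiments. *Annals of Mathematical Statistics* 30: 755-770.

Del Moral, P. 2004. *Feynman-Kac Formulae*. Springer.

Devroye, L., M. Lerasle, G. Lugosi, and R.I. Oliveira. 2016. Sub-Gaussian mean estimators. *Annals of Statistics* 44: 2695-2725.

Elfving, G. 1952. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* 23: 255-262.

Garvels, M.J.J., and D.P. Kroese. 1998. A comparison of RESTART implementations. *Proceedings of the 1998 Winter Simulation Conference*.

Glynn, P., and S. Juneja. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the 2004 Winter Simulation Conference*, 577-585.

Glynn, P., and S. Juneja. 2018. Selecting the best system and multi-armed bandits. arXiv:1507.04564.

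Goldie, C.M. 1991. Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability* 1: 126-166.

Guyader, A., N. Hengartner, and E. Matzner-Løber. 2011. Simulation and estimation of extreme quantiles and extreme probabilities. *Applied Mathematics and Optimization* 64: 171-196.

Higson, E., W. Handley, M. Hobson, and A. Lasenby. 2019. Dynamic nested sampling. *Statistics and Computing* 29: 891-913.

Kagrecha, A., J. Nair, and K. Jagannathan. 2022. Statistically robust, risk-averse best arm identification in multi-armed bandits. *IEEE Transactions on Information Theory* 68. arXiv:2008.13629.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17: 1-42.

Rao, M., Y. Chen, B.C. Vemuri, and F. Wang. 2004. Cumulative residual entropy: a new measure of information. *IEEE Transactions on Information Theory* 50: 1220-1228.

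Skilling, J. 2006. Nested sampling for general Bayesian computation. *Bayesian Analysis* 1: 833-859.

van Parys, B.P.G., and B. Zwart. 2026. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Walter, C. 2017. Point process-based Monte Carlo estimation. *Statistics and Computing* 27: 219-236.

Wang, S. 1995. Insurance pricing and increased limits ratemaking by proportional hazards transforms. *Insurance: Mathematics and Economics* 17: 43-54.
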